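\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{mTh}{Main Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{keyLem}{Key-Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\sH{\mathscr{H}}
\def\sP{\mathscr{P}}
\def\sR{\mathscr{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
\textbf{\Large The Closure of the Temperature-Controlled Trajectories\\[0.5ex]
of Kobayashi--Warren--Carter Type Systems\\[0.5ex]
with State-Dependent Mobility}
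\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent
{\bf Abstract.}
We study a Kobayashi--Warren--Carter type system of grain boundary motion whose only control is a distributed temperature. This control does not enter the equation for the orientation angle $\theta$. We work in smooth bounded domains of dimension $2$, $3$ or $4$, with a positive linear diffusion, a zero Dirichlet condition and a bounded initial value for $\theta$. The orientation order $\eta$ is confined to an interval. The interval may be arbitrarily short, but it must have an interior point at which both $\eta$-dependent coefficients of the equation for $\theta$ have nonzero derivatives. In this setting we determine the $L^2$-closure of the set of all controlled trajectories. For the regularized system, the only restriction on $\theta$ is that it stay between the extreme values of its initial and boundary data. For the singular system exactly one more law survives: the highest and the lowest facet of $\theta$ recede at least at the speeds given by their weighted Cheeger constants. We deduce the approximately reachable set at every time. In the singular case we also obtain the sharp bound for the lifetime of a polycrystal, and exact steering to a single crystal in any positive time. No bound on the temperature is imposed in these results. Under additional assumptions on the data, the approximation is also possible within fixed temperature bounds, once the interface thickness of $\eta$ is small enough.

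\section*{Introduction}

Fix $0<T<\infty$ and $N\in\{2,3,4\}$. Let $\Omega\subset\R^N$ be a bounded connected open set with $C^\infty$-boundary $\Gamma$ and outer normal $n_\Gamma$. We write $Q:=(0,T)\times\Omega$, $\Sigma:=(0,T)\times\Gamma$, $H:=L^2(\Omega)$ and $\sH:=L^2(0,T;H)$. Given constants $\eps\ge0$, $\nu>0$ and $\ell>0$, we consider the following state-system.
\medskip

(S)$_\eps$
\begin{equation}\label{S1}
\begin{cases}
\ell^2(\partial_t\eta-\Delta\eta)+g(\eta)+\ell\,\alpha'(\eta)\sqrt{\eps^2+|\nabla\theta|^2}=u &\mbox{in }Q,\\
\nabla\eta\cdot n_\Gamma=0\ \mbox{ on }\Sigma,\qquad \eta(0)=\eta_0;
\end{cases}
\end{equation}
\begin{equation}\label{S2}
\begin{cases}
\displaystyle\alpha_0(\eta)\partial_t\theta-\Div\Bigl(\alpha(\eta)\frac{\nabla\theta}{\sqrt{\eps^2+|\nabla\theta|^2}}+\nu^2\nabla\theta\Bigr)=0&\mbox{in }Q,\\
\theta=0\ \mbox{ on }\Sigma,\qquad\theta(0)=\theta_0.
\end{cases}
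\end{equation}

This is the grain boundary model of Kobayashi, Warren and Carter \cite{KWC}, with the linear diffusion and the boundary conditions used in \cite{IKY,AKSY}. The unknown $\theta$ is the \emph{orientation angle} of a polycrystal, and $\eta$ is its \emph{orientation order}. The forcing $u$ is the \emph{temperature control}. When $\eps=0$ the diffusion in \eqref{S2} is singular, and it creates \emph{facets}, regions of constant angle that represent grains. The systems with $\eps>0$ are regularizations. The constant $\ell$ is the interface thickness of $\eta$. It matters only in our last theorem, and until then the reader may take $\ell=1$.

Two groups of results on the control of such systems form our starting point:
\begin{description}
\item[\textmd{$\sharp\,1$)}] existence of optimal controls and necessary optimality conditions, when the mobility $\alpha_0(\eta)$ is replaced by a given function $\alpha_0(t,x)$, due to Antil, Kubota, Shirakawa and Yamazaki for $N=1$ \cite{AKSY1}, and for $N\in\{2,3,4\}$ with temperature constraints \cite{AKSY};
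\item[\textmd{$\sharp\,2$)}] the corresponding theory for the state-dependent mobility $\alpha_0(\eta)$ of the original model, after the addition of pseudo-parabolic terms, due to Antil, Mizuno and Shirakawa \cite{AMS1,AMS2}.
\end{description}
The purpose of these optimal control problems is to make $[\eta,\theta]$ follow a target profile. The results do not say how closely a target can be followed. Moreover, the problems allow a second control, a force on the right-hand side of \eqref{S2}. Without that force, the temperature acts on the grains only through the coefficients $\alpha_0(\eta)$ and $\alpha(\eta)$. Since $\eta$ is physically meaningful only in $[0,1]$, these coefficients vary in a bounded range, and one might expect very little to be possible. Our subject is therefore:
\begin{description}
\item[\textmd{$\sharp\,3$)}] the description of all evolutions that can be approximately produced by the temperature alone, while $\eta$ stays in a prescribed compact interval $I$.
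\end{description}

We give a complete answer for the parabolic system (S)$_\eps$ with a $C^2$ initial order and a bounded initial angle. Apart from the usual regularity and positivity of the coefficients, the one structural assumption is that $\alpha'\alpha_0'\neq0$ at some interior point of $I$. There are four Main Theorems.
\begin{description}
\item[Main Theorem \ref{MT1} (Instantaneous steering):] In an arbitrarily short time, $\theta$ can be brought arbitrarily close in $H$ to any pattern with values between the extremes of the initial and boundary data.
\item[Main Theorem \ref{MT2} (Closure of the trajectories):] For $\eps>0$, every pair $[\eta,\theta]$ with $\eta$ in $I$ and $\theta$ between those extremes is an $L^2$-limit of controlled trajectories. For $\eps=0$, the limits are characterized by one further condition. As long as the maximum $A_+(t)$ of $\theta(t)$ is positive, it satisfies, in an integrated sense,
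\begin{equation}\label{law}
-\frac{dA_+}{dt}\ \ge\ \inf\left\{\frac{(\min_I\alpha)\Per(E)}{\int_E\alpha_0(\eta(t))\,dx}\ \middle|\ E\subset\{\theta(t)=A_+(t)\},\ |E|>0\right\},
\end{equation}
and likewise for $-\theta$.
\item[Main Theorem \ref{MT3} (Reachable sets and lifetimes):] The closure of the reachable set at time $T$ is computed. For $\eps=0$, the single crystal $\theta=0$ is reached exactly in any positive time, and the supremum of the times for which a polycrystal can be kept alive is
\[
T_*=\frac{\max_I\alpha_0}{\min_I\alpha}\cdot\frac{|\theta_0|_{L^\infty(\Omega)}}{h(\Omega)},
\]
where $h(\Omega)$ is the Cheeger constant of $\Omega$.
\item[Main Theorem \ref{MT4} (Temperature constraints and optimal values):] Suppose that $g$ is strictly increasing on $I$, $\theta_0$ is Lipschitz, and $\eta_0$ takes values in the interior of $I$. Then the same limits are obtained under the constraint $u\in g(I)$, as $\ell\downarrow0$. We also identify the limiting values of the tracking problem.
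\end{description}
The closure does not depend on $\nu$. The dependence of $\alpha_0$ on $\eta$ cannot be dropped: for a mobility $\alpha_0(t,x)$ as in $\sharp\,1$), the controlled angles form a relatively compact set (Remark \ref{R:frozen}). The case $\nu=0$ is not treated, and for fixed $\ell$ we give no bound on the cost of the controls.

The mechanism is a ratchet. A fast travelling wave of small amplitude in $\eta$ modulates both coefficients of \eqref{S2}, and their correlation transports $\theta$. For linear heat equations this drift is known, and this is the closest earlier work that we know of. Chen and Safonov \cite{CS} used space-time periodic coefficients to disprove the Harnack inequality and the H\"older estimate for $p\,\partial_tw=\partial_x(a\,\partial_xw)$. Torrent, Poncelet and Batsale \cite{TPB} derived an effective convection from a wave-like modulation of conductivity and density. Here the waves travel across the level sets of $\theta$, which makes the construction work for the singular flux. Their amplitude is chosen so that a quadratic term cancels a prescribed error, an idea that goes back to Nash \cite{Nash}. The drift then composes $\theta$ with diffeomorphisms; see \cite{AC} for control on diffeomorphism groups. The role of perimeter-to-volume ratios in the motion of facets and in finite-time extinction is classical for the total variation flow \cite{ACC,ACDM,GKL}, and weighted Cheeger constants appear in \cite{IL}. The new point about \eqref{law} is its sufficiency. To prove it, we keep the extreme orientations in two reservoirs, and rebuild the rest of the pattern from them at a high frequency.

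Notation and cited facts are collected in Section 1, and auxiliary lemmas in Section 2. Section 3 contains the assumptions and the Main Theorems, which are proved in order in Sections 4--7.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
The norm of a Banach space $X$ is $|\cdot|_X$, and $[r]^\pm:=\max\{\pm r,0\}$. For a measurable set $E$ we write $|E|$ for its Lebesgue measure and $\chi_E$ for its characteristic function. A statement containing $\pm$ is made for each of the two signs. The letter $C$ denotes constants that may change from line to line.
\medskip

\noindent\underline{\textbf{\textit{Specific notations.}}}
We set $V:=H^1(\Omega)$ and $V_0:=H_0^1(\Omega)$, with $|w|_{V_0}:=|\nabla w|_{[H]^N}$. Since $N\le4$, we have $V\subset L^4(\Omega)$ and $H\subset W^{-1,4}(\Omega)$. The functional
\[
\Top(w):=\bigl|[w]^+\bigr|_{L^\infty(\Omega)}\in[0,\infty]
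\]
is lower semi-continuous (l.s.c.) on $H$. Let $f_\eps(y):=\sqrt{\eps^2+|y|^2}$ for $y\in\R^N$. The subdifferential $\partial f_\eps(y)$ consists of the single vector $\nabla f_\eps(y)=y/f_\eps(y)$, except that $\partial f_0(0)$ is the closed unit ball.
\medskip

\noindent\underline{\textbf{\textit{Notations in geometric measure theory.}}}
$\Per(E)$ is the perimeter of $E$ in $\R^N$. We use its lower semi-continuity, the compactness theorem for sets of finite perimeter, the isoperimetric inequality and the coarea formula \cite[Chapter 3]{AFP}. Letting all sets range over the subsets of $\Omega$ of positive measure and finite perimeter, we put
\begin{align*}
h(\Omega)&:=\inf_E\frac{\Per(E)}{|E|}>0,\\
h_\omega(\Omega)&:=\inf_{E_+\cap E_-=\emptyset}\left(\omega\frac{\Per(E_+)}{|E_+|}+(1-\omega)\frac{\Per(E_-)}{|E_-|}\right),\quad\omega\in[0,1].
\end{align*}

\noindent\underline{\textbf{\textit{Known regularity results.}}}
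\begin{description}
\item[(Fact\,1)] (cf. \cite[Theorem 1.1]{JK}) $-\Delta$ is an isomorphism from $W_0^{1,4}(\Omega)$ onto $W^{-1,4}(\Omega)$.
\item[(Fact\,2)] (cf. \cite{HP}) If $\partial_tw-\Delta w\in L^2(0,T;L^N(\Omega))$, with zero Neumann and initial data, then $\partial_tw\in L^2(0,T;L^N(\Omega))$.
\item[(Fact\,3)] (cf. \cite[Chapter III, Theorem 10.1]{LSU}) Let $c>0$ be a constant and $\mathbf b\in[L^\infty(Q)]^N$. Every bounded weak solution $w\in C([0,T];H)\cap L^2(0,T;V_0)$ of $\partial_tw-c\Delta w=\Div\mathbf b$ is continuous on $(0,T]\times\overline\Omega$ and vanishes on $(0,T]\times\Gamma$.
\item[(Fact\,4)] (cf. \cite[Chapter V, Theorem 6.1]{LSU}, and interior Schauder estimates) Let $\eps>0$, and let $m,a\in C^\infty(\overline Q)$ be positive. The equation $m\partial_tw=\Div(a\nabla f_\eps(\nabla w)+\nu^2\nabla w)$, with zero Dirichlet data and an initial value in $C_{\rm c}^\infty(\Omega)$, has a classical solution. It is smooth in $(0,T]\times\Omega$, and $w,\nabla w,\nabla^2w,\partial_tw$ are continuous on $\overline Q$.
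\end{description}

\section{Auxiliary results}

\subsection{The equation for the angle with given coefficients}\label{S:E}

Let $d>0$, and let $m$ and $a$ be measurable functions on $(0,d)\times\Omega$, bounded above and below by positive constants. A function $\theta\in W^{1,2}(0,d;H)\cap L^\infty(0,d;V_0)$ is a \emph{solution to} (E) if there is a measurable field $z\in\partial f_\eps(\nabla\theta)$ such that
\begin{equation}\tag{E}
m\,\partial_t\theta-\Div(az+\nu^2\nabla\theta)=0\quad\mbox{in }V_0^*,\mbox{ for a.e. }t\in(0,d).
\end{equation}
Then $\theta(t)\in V_0$ for every $t$. Since $|z|\le1$, (Fact\,1) gives
\begin{equation}\label{L4}
|\theta(t)|_{W^{1,4}(\Omega)}\le C\bigl(1+|\partial_t\theta(t)|_H\bigr),\quad\mbox{and so}\quad|\nabla\theta|\in L^2(0,d;L^4(\Omega)).
\end{equation}
Put $\Phi^t(w):=\int_\Omega\bigl(a(t)f_\eps(\nabla w)+\frac{\nu^2}2|\nabla w|^2\bigr)dx$. By the subdifferential calculus for continuous convex functionals, (E) is equivalent to
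\begin{equation}\label{VI}
\int_0^d\bigl((m\partial_t\theta,\theta-\psi)_H+\Phi^t(\theta)\bigr)dt\le\int_0^d\Phi^t(\psi)\,dt\quad\mbox{for all }\psi\in L^2(0,d;V_0).
\end{equation}

\begin{lem}\label{L:basic}
Assume $\partial_tm\in L^2(0,d;L^N(\Omega))$, and let $y\in W^{1,2}(0,d;H)\cap L^\infty(0,d;V_0)$.
\begin{itemize}
\item[(i)] The function $t\mapsto\int_\Omega my^2dx$ is absolutely continuous, and
\[
\frac d{dt}\int_\Omega my^2dx\le2(m\partial_ty,y)_H+\frac{\nu^2}2|y|_{V_0}^2+C|\partial_tm|_{L^N(\Omega)}^2|y|_H^2 .
\]
\item[(ii)] If $y(s)=0$ and $(m\partial_ty,y)_H+\nu^2|y|_{V_0}^2\le0$ a.e. on $(s,t)$, then $y=0$ on $[s,t]$.
\item[(iii)] A solution to {\rm(E)} is determined by its initial value, and $\Top(\pm\theta(t))$ is nonincreasing in $t$.
\end{itemize}
\end{lem}
\begin{proof}
The embedding $W_0^{1,1}(\Omega)\subset L^{N/(N-1)}(\Omega)$, applied to $y^2$, gives
\[
\int_\Omega|\partial_tm|\,y^2dx\le C|\partial_tm|_{L^N(\Omega)}|y|_H|y|_{V_0}.
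\]
Hence $\partial_t(my^2)$ is integrable, and (i) follows from Young's inequality. Gronwall's lemma gives (ii). For (iii), apply (ii) to the difference of two solutions, using the monotonicity of $\partial f_\eps$, and to $[\pm\theta-\Top(\pm\theta(s))]^+$.
\end{proof}

\begin{lem}\label{L:exist}
If $m$ and $a$ are Lipschitz continuous, then {\rm(E)} has a unique solution for each initial value in $V_0$. Suppose further that $[m_n,a_n]\to[m,a]$ uniformly with bounded Lipschitz constants, that $\eps_n\to\eps$, and that the initial values converge weakly in $V_0$. Then the corresponding solutions converge in $C([0,d];H)$.
\end{lem}
\begin{proof}
For a time step $\tau$, let $w_0$ be the initial value, and let $w_j$ minimize the functional $\frac1{2\tau}\int_\Omega m(j\tau)(w-w_{j-1})^2dx+\Phi^{j\tau}(w)$ on $V_0$. Comparison with $w_{j-1}$ gives
\[
\frac{\inf m}{2\tau}|w_j-w_{j-1}|_H^2+\Phi^{j\tau}(w_j)\le(1+C\tau)\Phi^{(j-1)\tau}(w_{j-1}).
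\]
So the piecewise linear interpolants are bounded in $W^{1,2}(0,d;H)\cap L^\infty(0,d;V_0)$. A subsequence converges weakly-$*$ in this space and strongly in $C([0,d];H)$, and the piecewise constant interpolants converge to the same limit, uniformly in $H$. By weak lower semi-continuity, the discrete variational inequalities pass to the limit and yield \eqref{VI}.

In the situation of the second assertion these bounds are uniform in $n$, and $|f_{\eps_n}-f_\eps|\le|\eps_n-\eps|$. The same passage to the limit applies, and Lemma \ref{L:basic}\,(iii) identifies the limit.
\end{proof}

\begin{lem}\label{L:est}
Let $m$ and $a$ be Lipschitz continuous, and let $\theta$ solve {\rm(E)}.
\begin{itemize}
\item[(i)] Let $w$ and $\tilde z\in\partial f_\eps(\nabla w)$ be smooth on $[0,d]\times\overline\Omega$, with $w=0$ on $[0,d]\times\Gamma$. Suppose that $|m\partial_tw-\Div(a\tilde z+\nu^2\nabla w)|\le R$ for a constant $R$. Then
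\[
|\theta(t)-w(t)|_{L^\infty(\Omega)}\le|\theta(0)-w(0)|_{L^\infty(\Omega)}+\frac{Rt}{\inf m}.
\]
\item[(ii)] For every $\psi\in V_0$,
\[
|\theta(t)-\psi|_H\le C_0\bigl(|\theta(0)-\psi|_H+\sqrt t\,(1+|\psi|_{V_0})\bigr).
\]
Here $C_0$ depends only on $\Omega,\nu,\eps$, the upper and lower bounds of $m$ and $a$, and an upper bound of $\int_0^d|\partial_tm|_{L^\infty(\Omega)}dt$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $k(t)$ be the right-hand side, which we may assume finite, and let $y:=[\pm(\theta-w)-k]^+$. Testing the difference of the two equations with $\pm y$, we obtain
\[
(m\partial_ty,y)_H+\nu^2|y|_{V_0}^2\le\int_\Omega(R-mk')y\,dx\le0.
\]
So $y=0$ by Lemma \ref{L:basic}\,(ii).

(ii) We have $(m\partial_t\theta,\theta-\psi)_H\le\Phi^t(\psi)\le C(1+|\psi|_{V_0}^2)$. Thus $Y:=\int_\Omega m(\theta-\psi)^2dx$ satisfies $Y'\le C|\partial_tm|_{L^\infty(\Omega)}Y+C(1+|\psi|_{V_0}^2)$, and Gronwall's lemma applies.
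\end{proof}

\subsection{Weighted Cheeger constants}

For a weight $m$ on $\Omega$ with values in $[c_0,c_1]\subset(0,\infty)$, and a measurable set $F\subset\Omega$, let
\[
h(m,F):=\inf\left\{\frac{\Per(E)}{\int_Em\,dx}\ \middle|\ E\subset F,\ |E|>0\right\},\qquad\inf\emptyset:=\infty .
\]

\begin{lem}\label{L:cheeger}
\begin{itemize}
\item[(i)] The map $[m,w,A]\mapsto h(m,\{w\ge A\})$ is l.s.c. for the convergence in $H\times H\times\R$, the weights having values in $[c_0,c_1]$.
\item[(ii)] If $0\le y\in V_0$ vanishes a.e. outside $F$, and $L\le h(m,F)$ is a real number, then $L\int_\Omega my\,dx\le\int_\Omega|\nabla y|\,dx$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $[m_n,w_n,A_n]\to[m,w,A]$, and let $E_n\subset\{w_n\ge A_n\}$ have quotients converging to a finite number $L$. Then $\Per(E_n)\le C|E_n|$, so $\inf_n|E_n|>0$ by the isoperimetric inequality. Along a subsequence, $\chi_{E_n}\to\chi_E$ and $w_n\to w$ a.e. Hence $|E|>0$, and $E\subset\{w\ge A\}$ up to a null set. Also $\int_{E_n}m_n\to\int_Em$, and therefore $\Per(E)\le L\int_Em$.

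(ii) Integrate $L\int_{\{y>r\}}m\le\Per(\{y>r\})$ over $r>0$, and apply the coarea formula to the zero extension of $y$.
\end{proof}

\subsection{Deformation of a profile by diffeomorphisms}

\begin{lem}\label{L:iso}
Let $G\in C_{\rm c}^\infty(\Omega)$, let $\psi\in H$ satisfy $\min G\le\psi\le\max G$, and let $\sigma>0$. There is a smooth family $\{X_s\}_{s\in[0,1]}$ of diffeomorphisms of $\Omega$ with $X_0=\mathrm{id}$, equal to the identity outside a compact set and independent of $s$ near $0$ and near $1$, such that
\[
|G\circ X_1-\psi|_H\le\sigma,\qquad|G\circ X_s-\psi|_H\le|G-\psi|_H+\sigma\quad\mbox{for all }s .
\]
\end{lem}
\begin{proof}
By density we may assume $\psi\in C(\overline\Omega)$. Let $\rho>0$ and $D:=\max G-\min G$. Vitali's covering theorem gives disjoint closed balls $\mathbb B_1,\dots,\mathbb B_n\subset\Omega$, with centers $y_i$, such that $|\mathbb B_i|\le\rho$, $|\Omega\setminus\bigcup_i\mathbb B_i|\le\rho$, and $|\psi-\psi(y_i)|\le\rho$ on $\mathbb B_i$. As $\Omega$ is connected, we can choose $x_i\in\Omega$ with $|G(x_i)-\psi(y_i)|<\rho$, all $2n$ points $x_i,y_i$ being distinct.

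Since $N\ge2$, there is a smooth embedded arc in $\Omega$ from $y_i$ to $x_i$ that misses the other $2n-2$ points. Extend its velocity to a smooth vector field whose support is compact in $\Omega$, misses those points, and has measure at most $\rho/n$. Running the $n$ flows one after another, we obtain an isotopy from the identity to a map $\Theta$ with $\Theta(y_i)=x_i$ for all $i$. This isotopy is the identity outside a set $U$ with $|U|\le\rho$. Put $G_1:=G\circ\Theta$.

Next, let $\varphi^i_r$ be the flow of $-\xi_i(x)(x-y_i)$, where $\xi_i$ is smooth, positive in the interior of $\mathbb B_i$, and zero elsewhere. In that interior, $G_1\circ\varphi_r^i\to G(x_i)$ pointwise as $r\to\infty$. So, for some large $R$,
\[
\int_{\mathbb B_i}|G_1\circ\varphi_R^i-\psi|^2dx\le5\rho^2|\mathbb B_i|,\qquad i=1,\dots,n.
\]
Continue the isotopy by composing on the right with $\varphi_r^i$, $0\le r\le R$, for one ball at a time.

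At every moment of the whole isotopy, the composed function equals $G$ outside $U$, the finished balls and the current ball. Its squared distance from $\psi$ is therefore at most $|G-\psi|_H^2+2\rho D^2+5\rho^2|\Omega|$. At the end it is at most $\rho D^2+5\rho^2|\Omega|$. Take $\rho$ small, and reparametrize so that each stage is stationary near its endpoints.
\end{proof}

\section{Main Theorems}

The following assumptions are in force from now on.
\begin{description}
\item[\textmd{(A1)}] $\Omega$ and $N$ are as in the Introduction, and $\eps\ge0$, $\nu>0$, $\ell>0$.
\item[\textmd{(A2)}] $g,\alpha_0\in C^1(\R)$ and $\alpha\in C^2(\R)$. The derivatives $g',\alpha_0',\alpha',\alpha''$ are bounded, and $\alpha,\alpha_0\ge\delta_*$ for a constant $\delta_*>0$.
\item[\textmd{(A3)}] $I\subset\R$ is a compact interval with an interior point $\eta_*$ such that $\alpha'(\eta_*)\alpha_0'(\eta_*)\ne0$.
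\item[\textmd{(A4)}] $\theta_0\in V_0\cap L^\infty(\Omega)$, and $\eta_0$ belongs to
\[
\sP:=\bigl\{\tilde\eta\in C^2(\overline\Omega)\bigm|\tilde\eta(\overline\Omega)\subset I,\ \nabla\tilde\eta\cdot n_\Gamma=0\mbox{ on }\Gamma\bigr\}.
\]
\end{description}
A standard example is $g(\eta)=\eta-1$ and $\alpha(\eta)=\alpha_0(\eta)=\delta_*+\eta^2/2$ on $[0,1]$, suitably extended to $\R$. In that case (A3) holds for every compact interval $I\subset[0,1]$ of positive length. We set
\[
A_\pm^0:=\Top(\pm\theta_0),\qquad\alpha_{\min}:=\min_I\alpha,\qquad\lambda:=\frac{\min_I\alpha}{\max_I\alpha_0}.
\]

\begin{defn}
A \emph{solution to} (S)$_\eps$ is a pair
\[
\eta\in W^{1,2}(0,T;H)\cap L^2(0,T;H^2(\Omega)),\qquad\theta\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V_0)
\]
that satisfies \eqref{S1} a.e., and satisfies \eqref{S2} in $V_0^*$ with the quotient read as a measurable field $z\in\partial f_\eps(\nabla\theta)$. An \emph{admissible state} is a solution for some temperature $u\in L^2(0,T;L^N(\Omega))$, such that $\eta\in I$ a.e. in $Q$.

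A \emph{schedule} on $[0,d]$ is a Lipschitz function $\eta$ on $[0,d]\times\overline\Omega$ with $\eta(t)\in\sP$ for all $t$ and $\sup_t|\eta(t)|_{C^2(\overline\Omega)}<\infty$.
\end{defn}

This class of temperatures contains $L^\infty(Q)$, and it equals $\sH$ when $N=2$. By Lemma \ref{L:state} below, an admissible state is the only solution for its temperature. So all controls in this paper are open-loop controls that determine the state.

\begin{defn}\label{D:relax}
For $\tilde\eta\in H$ with values in $I$, $w\in H$ and $A\ge0$, let
\[
\Lambda_\eps(\tilde\eta,w,A):=
\begin{cases}
\alpha_{\min}\,h\bigl(\alpha_0(\tilde\eta),\{w\ge A\}\bigr),&\mbox{if $\eps=0$ and $A>0$,}\\
0,&\mbox{otherwise.}
\end{cases}
\]
The \emph{relaxed set} $\sR_\eps$ consists of all $[\eta,\theta,\psi]\in\sH\times\sH\times H$ with $\eta\in I$ a.e., for which there are nonincreasing functions $A_\pm:[0,T]\to[0,A_\pm^0]$ such that:
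\begin{description}
\item[\textmd{(R1)}] $-A_-(t)\le\theta(t)\le A_+(t)$ for a.e. $t$, and $-A_-(T)\le\psi\le A_+(T)$;
\item[\textmd{(R2)}] for all $0\le s\le t\le T$,
\[
A_\pm(t)+\int_s^t\Lambda_\eps\bigl(\eta(\tau),\pm\theta(\tau),A_\pm(\tau)\bigr)\,d\tau\le A_\pm(s).
\]
\end{description}
\end{defn}

By Lemma \ref{L:cheeger}, $\Lambda_\eps$ is l.s.c., so the integrand is measurable. For $\eps=0$, these conditions force $A_\pm(t)=\Top(\pm\theta(t))$ for a.e. $t$, and (R2) is the precise form of \eqref{law}. For $\eps>0$ one may take $A_\pm\equiv A_\pm^0$, and hence
\begin{equation}\label{Rpos}
\sR_\eps=\bigl\{[\eta,\theta,\psi]\bigm|\eta\in I\mbox{ and }\theta,\psi\in[-A_-^0,A_+^0]\mbox{ a.e.}\bigr\}\qquad(\eps>0).
\end{equation}

\begin{mTh}\label{MT1}
Assume {\rm(A1)--(A4)}. Let $\eta_1\in\sP$, let $\psi\in H$ satisfy $-A_-^0\le\psi\le A_+^0$, and let $\sigma>0$. Then there are $d\in(0,\sigma)$ and an admissible state $[\eta,\theta]$ on the time interval $[0,d]$, such that $\eta$ is a schedule, $\eta(d)=\eta_1$, and
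\begin{equation}\label{steer}
|\theta(d)-\psi|_H\le\sigma,\qquad|\theta(t)-\psi|_H\le|\theta_0-\psi|_H+\sigma\quad\mbox{for all }t\in[0,d].
\end{equation}
\end{mTh}

\begin{mTh}\label{MT2}
Assume {\rm(A1)--(A4)}. The closure in $\sH\times\sH\times H$ of the set of triples $[\eta,\theta,\theta(T)]$, where $[\eta,\theta]$ is an admissible state, is equal to $\sR_\eps$. More precisely:
\begin{description}
\item[\textmd{(II-A)}] $\sR_\eps$ is closed and contains all these triples.
\item[\textmd{(II-B)}] For $[\eta,\theta,\psi]\in\sR_\eps$ and $\eta_1\in\sP$, there are admissible states $[\eta^n,\theta^n]$ such that $\eta^n$ is a schedule, $\eta^n(T)=\eta_1$, and
\[
[\eta^n,\theta^n,\theta^n(T)]\to[\eta,\theta,\psi]\quad\mbox{in }\sH\times\sH\times H .
\]
If $\theta\in C([0,T];H)$, $\theta(0)=\theta_0$ and $\theta(T)=\psi$, they can be chosen so that also $\theta^n\to\theta$ in $C([0,T];H)$.
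\end{description}
\end{mTh}

\begin{mTh}\label{MT3}
Assume {\rm(A1)--(A4)}, and let $\mathscr A_\eps(T)$ be the closure in $H$ of the set of final angles $\theta(T)$ of admissible states.
\begin{description}
\item[\textmd{(III-A)}] If $\eps>0$, then $\mathscr A_\eps(T)=\{\psi\in H\mid-A_-^0\le\psi\le A_+^0\}$ for every $T>0$.
\item[\textmd{(III-B)}] The set $\mathscr A_0(T)$ consists of those $\psi\in L^\infty(\Omega)$ that satisfy one of the following conditions, where $D_\pm:=A_\pm^0-\Top(\pm\psi)$:
\begin{itemize}
\item[(a)] $\psi=0$;
\item[(b)] $\psi\ge0$ and $D_+\ge\lambda Th(\Omega)$, or $\psi\le0$ and $D_-\ge\lambda Th(\Omega)$;
\item[(c)] $\psi$ takes both signs, and $\omega D_++(1-\omega)D_-\ge\lambda Th_\omega(\Omega)$ for all $\omega\in[0,1]$.
\end{itemize}
\item[\textmd{(III-C)}] Let $\eps=0$. An admissible state with $\theta(T)\ne0$ exists if and only if
\[
T<T_*:=\frac{|\theta_0|_{L^\infty(\Omega)}}{\lambda h(\Omega)}.
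\]
For every $T>0$ and $\eta_1\in\sP$, there is an admissible state with $[\eta(T),\theta(T)]=[\eta_1,0]$.
\end{description}
\end{mTh}

For the last theorem, fix weights $M_\eta,M_\theta\ge0$ and a target $[\eta_{\rm ad},\theta_{\rm ad}]\in[\sH]^2$. We take the tracking part of the cost in \cite{AKSY}, and its infimum on the relaxed set:
\[
J(\eta,\theta):=\frac{M_\eta}2|\eta-\eta_{\rm ad}|_\sH^2+\frac{M_\theta}2|\theta-\theta_{\rm ad}|_\sH^2,\qquad j_\eps:=\inf_{[\eta,\theta,\psi]\in\sR_\eps}J(\eta,\theta).
\]

\begin{mTh}\label{MT4}
Assume {\rm(A1)--(A4)}.
\begin{description}
\item[\textmd{(IV-A)}] Suppose that $g$ is strictly increasing on $I$, that $\theta_0$ is Lipschitz continuous, and that $\eta_0(\overline\Omega)$ lies in the interior of $I$. Let $K:=\{u\in\sH\mid u\in g(I)\mbox{ a.e. in }Q\}$. For every element of $\sR_\eps$ and every $\sigma>0$, there is $\ell_0>0$ with the following property. If $0<\ell<\ell_0$, some $u\in K$ produces an admissible state whose triple $[\eta,\theta,\theta(T)]$ is within distance $\sigma$ of that element.
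\item[\textmd{(IV-B)}] For fixed $\ell$, the infimum of $J(\eta,\theta)+\frac\varsigma2|u|_\sH^2$ over the admissible states tends to $j_\eps$ as $\varsigma\downarrow0$. Under the assumptions of {\rm(IV-A)}, the infimum of $J$ over the admissible states with $u\in K$ tends to $j_\eps$ as $\ell\downarrow0$.
\end{description}
\end{mTh}

\begin{rem}
By \eqref{Rpos}, $j_\eps$ is the same for all $\eps>0$, and it is attained by truncating the target pointwise. The value $j_0$ can be strictly larger. For example, let $M_\eta=0<M_\theta$ and $\theta_{\rm ad}(t)\equiv\theta_0\ne0$. Then $j_\eps=0$ for $\eps>0$. But $j_0>0$, since (R2) gives $A_\pm(t)\le[A_\pm^0-\lambda h(\Omega)t]^+$. So the regularized problem with cheap controls does not approximate the singular one.
\end{rem}

\begin{rem}\label{R:frozen}
Replace $\alpha_0(\eta)$ by a given Lipschitz function $\alpha_0(t,x)\ge\delta_*$, as in \cite{AKSY}, and consider all solutions with $\eta\in I$. Testing \eqref{S2} with $\theta$ bounds $\theta$ in $L^2(0,T;V_0)$, uniformly in $u$. The equation then bounds $\partial_t(\alpha_0\theta)$ in $L^2(0,T;V_0^*)$. By \cite[Corollary 4]{Simon}, the angles form a relatively compact subset of $\sH$.

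In contrast, the angles in $\sR_\eps$ do not form a relatively compact set unless $\theta_0=0$. Indeed, suppose $A_+^0>0$, and take a ball $E$ with closure in $\Omega$, $A_+(t):=[A_+^0-Ct]^+$ with $C$ large, and $A_-:=0$. Then (R1) and (R2) allow every $\theta$ with $0\le\theta\le A_+$ in $Q$ and $\theta=A_+$ on $E$. If $\alpha'\ne0$ in the interior of $I$, then either $\alpha_0$ is constant on $I$ or (A3) holds, so one of these two behaviors always occurs.
\end{rem}

\section{Proof of Main Theorem \ref{MT1}}

We write (E)$_\eta$ for the equation (E) with $m=\alpha_0(\eta)$ and $a=\alpha(\eta)$. The first lemma allows us to treat the schedule $\eta$ as the control.

\begin{lem}\label{L:state}
\begin{itemize}
\item[(i)] Every admissible state satisfies $\partial_t\eta\in L^2(0,T;L^N(\Omega))$, and it is the only solution to {\rm(S)}$_\eps$ for its temperature.
\item[(ii)] Let $\eta$ be a schedule with $\eta(0)=\eta_0$, and let $\theta$ solve {\rm(E)}$_\eta$ with $\theta(0)=\theta_0$. Then $[\eta,\theta]$ is an admissible state, with the temperature
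\begin{equation}\label{u}
u:=g(\eta)+\ell^2(\partial_t\eta-\Delta\eta)+\ell\,\alpha'(\eta)f_\eps(\nabla\theta).
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
Item (ii) follows from \eqref{L4}, since $N\le4$. The regularity in (i) follows from \eqref{L4} and (Fact\,2), applied to $\eta-\eta_0$.

Let $[\tilde\eta,\tilde\theta]$ be any solution with the same temperature, and put $\xi:=\eta-\tilde\eta$ and $y:=\theta-\tilde\theta$. Then
\[
\ell^2(\partial_t\xi-\Delta\xi)=g(\tilde\eta)-g(\eta)-\ell\bigl(\alpha'(\eta)-\alpha'(\tilde\eta)\bigr)f_\eps(\nabla\theta)-\ell\alpha'(\tilde\eta)\bigl(f_\eps(\nabla\theta)-f_\eps(\nabla\tilde\theta)\bigr).
\]
Testing with $\partial_t\xi$ and using $V\subset L^4(\Omega)$, we get
\[
\frac d{dt}|\xi|_V^2\le C\bigl(1+|\theta|_{W^{1,4}(\Omega)}^2\bigr)|\xi|_V^2+C_1|y|_{V_0}^2 .
\]
The difference of the equations \eqref{S2} is
\[
\alpha_0(\eta)\partial_ty-\Div\bigl(\alpha(\eta)(z-\tilde z)+\nu^2\nabla y\bigr)=\bigl(\alpha_0(\tilde\eta)-\alpha_0(\eta)\bigr)\partial_t\tilde\theta+\Div\bigl((\alpha(\eta)-\alpha(\tilde\eta))\tilde z\bigr).
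\]
The $V_0^*$-norm of its right-hand side is at most $C(1+|\partial_t\tilde\theta|_H)|\xi|_V$. Testing with $y$ and using Lemma \ref{L:basic}\,(i), we get
\[
\frac d{dt}\int_\Omega\alpha_0(\eta)y^2dx+\nu^2|y|_{V_0}^2\le C|\partial_t\eta|_{L^N(\Omega)}^2|y|_H^2+C\bigl(1+|\partial_t\tilde\theta|_H^2\bigr)|\xi|_V^2 .
\]
Add $\nu^2/C_1$ times the inequality for $\xi$. All coefficients are integrable in time, so Gronwall's lemma gives $\xi=y=0$.
\end{proof}

The next result is the ratchet. Away from the critical points of the angle, a small oscillation of $\eta$ imitates an arbitrary force in \eqref{S2}. We call $[w,z]$ a \emph{smooth pair} if $w$ and $z$ are smooth on $[0,d]\times\overline\Omega$ and $z\in\partial f_\eps(\nabla w)$ everywhere. Its residual is
\[
\Res(\eta,w,z):=\alpha_0(\eta)\partial_tw-\Div\bigl(\alpha(\eta)z+\nu^2\nabla w\bigr).
\]

\begin{keyLem}\label{K1}
Let $[w,z]$ be a smooth pair, and let $O:=\{(t,x)\in(0,d)\times\Omega\mid\nabla w\ne0\}$. Let $v\in C([0,d]\times\overline\Omega)$ vanish outside $O$, and let $\sigma>0$. Then there are a schedule $\eta$ and a smooth pair $[\tilde w,\tilde z]$, equal to $\eta_*$ and $[w,z]$ outside a compact subset of $O$, such that
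\[
|\eta-\eta_*|+|\tilde w-w|\le\sigma,\qquad\bigl|\Res(\eta,\tilde w,\tilde z)-\Res(\eta_*,w,z)+v\bigr|\le\sigma
\]
on $[0,d]\times\overline\Omega$.
\end{keyLem}
\begin{proof}
By (A3), $\alpha$ has a $C^2$ local inverse $\alpha^{-1}$, which maps a neighborhood of $a_*:=\alpha(\eta_*)$ onto a neighborhood of $\eta_*$ in $I$. The function $\mu:=\alpha_0\circ\alpha^{-1}$ is of class $C^1$. We put $m_*:=\mu(a_*)$ and $k:=\mu'(a_*)\ne0$. Let $\mathbf F(a,\mathbf y):=a\nabla f_\eps(\mathbf y)+\nu^2\mathbf y$ for $\mathbf y\ne0$, and let $p:=\nabla w$.
\smallskip

\emph{Step 1: a change of slope that preserves the flux.} For $(t,x)\in O$ and $|q|<1$, define
\[
\beta(t,x,q):=\Bigl(\frac{a_*}{f_\eps(p)}-\nu^2q\Bigr)\frac{f_\eps((1+q)p)}{1+q}.
\]
This function is smooth, and a direct computation gives
\begin{equation}\label{flux}
\mathbf F\bigl(\beta(q),(1+q)p\bigr)=\mathbf F(a_*,p),\qquad\beta(0)=a_*,
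\end{equation}
\[
\kappa:=-\partial_q\beta(0)=\nu^2f_\eps(p)+\frac{a_*\eps^2}{f_\eps(p)^2}>0 .
\]

\emph{Step 2: the amplitude.} The function $\bigl(2[\,|v|-\sigma/4]^+/(|k|\kappa)\bigr)^{1/2}$ is continuous, and it has compact support in the open set $O':=\{v\ne0\}\subset O$. On $O'$, the sign $\iota:=-\mathrm{sign}(kv)$ is locally constant. A mollification $r\in C_{\rm c}^\infty(O')$ of the above function therefore satisfies
\begin{equation}\label{amp}
\bigl|\tfrac12\iota k\kappa r^2+v\bigr|\le\sigma/2\quad\mbox{everywhere,}
\end{equation}
the first term being $0$ outside $\supp r$.
\smallskip

\emph{Step 3: the wave.} We take two small parameters, first $s>0$ and then $\delta>0$. On $O'$ we set
\[
c:=\frac\iota{s^2},\qquad Y:=\frac{w-ct}\delta,\qquad q(t,x,y):=s\,r(t,x)\cos y,
\]
\[
\tilde w:=w+\delta sr\sin Y,\qquad a:=\bigl(\beta(q)+\delta\gamma\bigr)\big|_{y=Y}.
\]
The corrector $\gamma(t,x,y)$ is specified below. It is smooth, $2\pi$-periodic in $y$, independent of $\delta$, and zero for $(t,x)\notin\supp r$. Outside $\supp r$ we let $\tilde w=w$ and $a=a_*$. With $y=Y$, we have
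\[
\nabla\tilde w=(1+q)p+\delta s\sin y\,\nabla r,\qquad\partial_t\tilde w=(1+q)\partial_tw-cq+\delta s\sin y\,\partial_tr .
\]
On $\supp r$, $|p|$ has a positive lower bound. So, for small $s$ and then small $\delta$, we have $\nabla\tilde w\ne0$ on $O$, and $a$ is uniformly close to $a_*$. Put $\eta:=\alpha^{-1}(a)$. Put $\tilde z:=\nabla f_\eps(\nabla\tilde w)$ on $O$, and $\tilde z:=z$ outside $\supp r$; the two definitions agree on the overlap. All assertions now hold, except possibly the estimate of the residual on $\supp r$.
\smallskip

\emph{Step 4: the residual.} The flux is the value at $y=Y$ of
\[
\mathbf G(t,x,y,\delta):=\mathbf F\bigl(\beta(q)+\delta\gamma,\ (1+q)p+\delta s\sin y\,\nabla r\bigr).
\]
By \eqref{flux} and Taylor's formula, $\mathbf G=\mathbf F(a_*,p)+\delta\mathbf G_1(t,x,y)+\delta^2\mathbf G_2(t,x,y,\delta)$. Here $\mathbf G_2$ is smooth and periodic in $y$, and
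\[
\mathbf G_1=\gamma\,\nabla f_\eps((1+q)p)+s\sin y\,D_{\mathbf y}\mathbf F\bigl(\beta(q),(1+q)p\bigr)\nabla r .
\]
Since $p\cdot\nabla f_\eps((1+q)p)>0$, we can define $\gamma$ by the requirement
\[
p\cdot\mathbf G_1=-\frac{\iota m_*r}s\sin y+\frac{\iota k\kappa r^2}4\sin2y .
\]
This $\gamma$ has the properties listed in Step 3. As $\nabla Y=p/\delta$, it follows that
\begin{equation}\label{space}
\Div(a\tilde z+\nu^2\nabla\tilde w)=\Div\mathbf F(a_*,p)-\frac{\iota m_*r}s\cos Y+\frac{\iota k\kappa r^2}2\cos2Y+O_s(\delta).
\end{equation}
Here $O_s(\delta)$ is bounded by $\delta$ times a constant that depends on $s$.

For the time derivative, note that $\mu(\beta(q))=m_*-k\kappa q+o(s)$ uniformly on $\supp r\times\R$. Also $cq=\iota rs^{-1}\cos y$ and $cq^2=\iota r^2\cos^2y$. Hence
\begin{equation}\label{time}
\mu(a)\partial_t\tilde w=m_*\partial_tw-\frac{\iota m_*r}s\cos Y+\iota k\kappa r^2\cos^2Y+o(1)+O_s(\delta),
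\end{equation}
where $o(1)\to0$ as $s\to0$, uniformly in $(t,x)$ and $\delta$. When we subtract \eqref{space} from \eqref{time}, the oscillating terms cancel, and
\[
\Res(\eta,\tilde w,\tilde z)=\Res(\eta_*,w,z)+\tfrac12\iota k\kappa r^2+o(1)+O_s(\delta).
\]
In view of \eqref{amp}, it remains to choose $s$ and then $\delta$ small enough.
\end{proof}

\begin{proof}[Proof of Main Theorem \ref{MT1}]
By Lemma \ref{L:state}\,(ii), it suffices to construct a schedule. We concatenate three stages, measuring time from the start of each. Let $\rho\in(0,1)$.
\smallskip

\emph{Stage 1.} Move $\eta$ linearly from $\eta_0$ to $\eta_*$ in a time $d_1$, and keep $\eta=\eta_*$ for another time $d_1$. The integral of $|\partial_t\alpha_0(\eta)|_{L^\infty(\Omega)}$ is bounded independently of $d_1$. So Lemma \ref{L:est}\,(ii) gives $|\theta(t)-\theta_0|_H\le C\sqrt{d_1}$. Let $\theta^1$ be the final angle of this stage. Since $\Top$ is l.s.c., for small $d_1$ we have
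\[
|\theta(t)-\theta_0|_H\le\rho\ \mbox{ throughout},\qquad\Top(\pm\theta^1)\ge A_\pm^0-\rho .
\]
By (Fact\,3), $\theta^1$ is continuous on $\overline\Omega$ and vanishes on $\Gamma$. Choose $G\in C_{\rm c}^\infty(\Omega)$ with $|G-\theta^1|\le\rho$. The truncation $\psi_G$ of $\psi$ to $[\min G,\max G]$ satisfies $|\psi_G-\psi|\le2\rho$. Apply Lemma \ref{L:iso} to $G$, $\psi_G$ and $\rho$, and put $G_s:=G\circ X_s$.
\smallskip

\emph{Stage 2.} All $G_s$ have the same set $Z$ of critical values. This set is compact, contains $0$, and is null by Sard's theorem. Choose smooth functions $b_1,b_2:\R\to[0,1]$ that vanish near $Z$, with $|\{b_1\ne1\}|\le\rho$ and $b_2=1$ on $\supp b_1$. Define
\[
W_s:=\int_0^{G_s}b_1(r)\,dr,\qquad
\mathbf z_s:=\begin{cases}\nabla f_\eps(\nabla W_s),&\mbox{if }\eps>0,\\ b_2(G_s)\nabla G_s/|\nabla G_s|,&\mbox{if }\eps=0.\end{cases}
\]
Both are smooth on $[0,1]\times\overline\Omega$, and $\mathbf z_s\in\partial f_\eps(\nabla W_s)$. Moreover $|W_s-G_s|\le\rho$, and $W_s=0$ near $\Gamma$. The derivative $\partial_sW_s=\nabla W_s\cdot(DX_s)^{-1}\partial_sX_s$ vanishes wherever $\nabla W_s=0$, and also for $s$ near $0$ and $1$.

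For $d_2>0$, put $[w(t),z(t)]:=[W_{t/d_2},\mathbf z_{t/d_2}]$ and $v:=\alpha_0(\eta_*)\partial_tw$. Then
\[
|\Res(\eta_*,w,z)-v|=\bigl|\Div(\alpha(\eta_*)z+\nu^2\nabla w)\bigr|\le C_*,
\]
where $C_*$ does not depend on $d_2$. Fix $d_2$ with $d_2(C_*+1)\le\delta_*\rho$. Key-Lemma \ref{K1}, with tolerance $\rho$, gives a schedule $\eta$ from $\eta_*$ to $\eta_*$ and a smooth pair with $|\Res(\eta,\tilde w,\tilde z)|\le C_*+1$. We use this schedule. Since $|\theta^1-\tilde w(0)|\le2\rho$, Lemma \ref{L:est}\,(i) yields $|\theta-\tilde w|\le3\rho$. Therefore
\[
|\theta(t)-G_{t/d_2}|_{L^\infty(\Omega)}\le5\rho\quad\mbox{for }t\in[0,d_2].
\]

\emph{Stage 3.} Move $\eta$ linearly from $\eta_*$ to $\eta_1$ in a time $d_3$. Apply Lemma \ref{L:est}\,(ii), comparing with the final angle of Stage 2. If $d_3$ is small, $\theta$ stays within $\rho$ of that angle in $H$.
\smallskip

Together with Lemma \ref{L:iso}, these estimates give \eqref{steer} with $C\rho$ in place of $\sigma$, where $C$ depends only on $|\Omega|$. Both $\rho$ and $d:=2d_1+d_2+d_3$ can be taken arbitrarily small.
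\end{proof}

\section{Proof of Main Theorem \ref{MT2}}

\begin{proof}[Proof of Main Theorem \ref{MT2} (II-A)]
Consider a convergent sequence in $\sR_\eps$. Along a subsequence, its first two components converge in $H$ for a.e. $t$. By Helly's theorem we may assume that the functions $A_\pm$ converge at every $t$. Then (R1) passes to the limit. So does (R2), by Fatou's lemma and the lower semi-continuity of $\Lambda_\eps$. Hence $\sR_\eps$ is closed.

Let $[\eta,\theta]$ be admissible, and set $A_\pm(t):=\Top(\pm\theta(t))$. Lemma \ref{L:basic} applies, by Lemma \ref{L:state}\,(i), so $A_\pm$ is nonincreasing. This settles the case $\eps>0$. Let $\eps=0$. By symmetry it suffices to prove (R2) for $A:=A_+$.

Suppose first that $A(t)>0$. Fix $\rho\in(0,A(t))$ and $L>0$, and put
\[
b(\tau):=\min\bigl\{L,\ \Lambda_0(\eta(\tau),\theta(\tau),A(\tau)-\rho)\bigr\},\qquad\tau\in[s,t].
\]
On a subinterval $[s',t']\subset[s,t]$ with $L(t'-s')\le\rho$, define
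\[
k(\tau):=A(s')-\int_{s'}^\tau b,\qquad y:=[\theta-k]^+ .
\]
Then $k(\tau)\ge A(\tau)-\rho>0$. So $y(\tau)\in V_0$, and $y(\tau)$ vanishes outside $\{\theta(\tau)\ge A(\tau)-\rho\}$. Also $y(s')=0$ and $z\cdot\nabla y=|\nabla y|$. Testing \eqref{S2} with $y$ and using Lemma \ref{L:cheeger}\,(ii), we find
\[
(\alpha_0(\eta)\partial_ty,y)_H+\nu^2|y|_{V_0}^2=b\int_\Omega\alpha_0(\eta)y\,dx-\int_\Omega\alpha(\eta)|\nabla y|\,dx\le0 .
\]
By Lemma \ref{L:basic}\,(ii), $y=0$, that is, $A(t')+\int_{s'}^{t'}b\le A(s')$. Summing over a partition of $[s,t]$ gives $A(t)+\int_s^tb\le A(s)$. Now let $L\to\infty$ and $\rho\to0$. Fatou's lemma and the lower semi-continuity of $\Lambda_0$ give (R2).

If $A(t)=0$, let $t_0:=\inf\{\tau\mid A(\tau)=0\}$. The integrand in (R2) vanishes for $\tau>t_0$, so there is nothing to prove if $t_0\le s$. Otherwise, apply the previous case on $[s,t']$ and let $t'\uparrow t_0$.
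\end{proof}

For the converse, Main Theorem \ref{MT1} lets us restore a pattern as often as we wish, provided that its extreme values are still present. The next result bounds the rate at which these values are lost between two restorations. We write $A^0:=|\theta_0|_{L^\infty(\Omega)}$.

\begin{keyLem}\label{K2}
Let $\hat\eta,\hat\theta\in H$ and $\hat A_\pm\in[0,A^0]$ satisfy $\hat\eta\in I$ and $-\hat A_-\le\hat\theta\le\hat A_+$ a.e. Assume that $\hat\Lambda_\pm:=\Lambda_\eps(\hat\eta,\pm\hat\theta,\hat A_\pm)<\infty$, and let $\sigma>0$. Then there are $\bar\eta\in\sP$, $\Psi\in C_{\rm c}^\infty(\Omega)$ with $|\Psi|\le1$, and $\bar C>0$, with the following properties.
\begin{itemize}
\item[(i)] $|\bar\eta-\hat\eta|_H+\bigl|\hat A_+[\Psi]^+-\hat A_-[\Psi]^--\hat\theta\bigr|_H\le\sigma$.
\item[(ii)] Let $B_\pm\in[0,A^0]$, with $B_\pm=0$ if $\hat A_\pm=0$, and put $\psi_B:=B_+[\Psi]^+-B_-[\Psi]^-$. Let $0<\tau<1$, and let $\theta$ solve {\rm(E)}$_{\bar\eta}$ with $|\theta(0)-\psi_B|_H\le\tau^2$. Then, for $t\in[0,\tau]$,
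\[
|\theta(t)-\psi_B|_H\le\bar C\tau^{1/2},\qquad\Top(\pm\theta(t))\ge B_\pm-(\hat\Lambda_\pm+\sigma)\tau-\bar C\tau^{3/2}.
\]
\end{itemize}
\end{keyLem}
\begin{proof}
If $\hat A_\pm=0$, the last inequality is trivial for that sign, and we omit all objects carrying that sign. Put $\hat\Psi:=[\hat\theta]^+/\hat A_+-[\hat\theta]^-/\hat A_-$. Item (i) holds as soon as $[\bar\eta,\Psi]$ is close enough to $[\hat\eta,\hat\Psi]$ in $[H]^2$.
\smallskip

\emph{Step 1: the reservoirs.} We construct such $\bar\eta$ and $\Psi$, open sets $U_\pm\subset\Omega$ on which $\Psi=\pm1$, and nonzero functions $0\le\zeta_\pm\in C_{\rm c}^\infty(U_\pm)$. When $\eps=0$, we require in addition that
\begin{equation}\label{ratio}
\int_\Omega\alpha(\bar\eta)|\nabla\zeta_\pm|\,dx\le(\hat\Lambda_\pm+\sigma)\int_\Omega\alpha_0(\bar\eta)\zeta_\pm\,dx .
\end{equation}
The smooth $I$-valued functions that are constant near $\Gamma$ belong to $\sP$, and they approximate $\hat\eta$. So for $\eps>0$ it suffices to let $U_\pm$ be two small balls with disjoint closures in $\Omega$.

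Let $\eps=0$. Choose $E_\pm\subset\{\hat\Psi=\pm1\}$ with
\begin{equation}\label{Epm}
\alpha_{\min}\Per(E_\pm)<(\hat\Lambda_\pm+\sigma)\int_{E_\pm}\alpha_0(\hat\eta)\,dx .
\end{equation}
Let $\phi_n$ be standard radial mollifiers, and put $\chi_\pm^n:=\phi_n*\chi_{E_\pm}$. The coarea formula gives $\int_0^1\Per(\{\chi_\pm^n>r\})\,dr\le\Per(E_\pm)$. For every $r\in(0,1)$, the lower limit of the integrand is at least $\Per(E_\pm)$. Applying Fatou's lemma on $(0,1)\setminus(\frac23,\frac34)$, we obtain
\[
\limsup_{n\to\infty}\ 12\int_{2/3}^{3/4}\Per(\{\chi_\pm^n>r\})\,dr\le\Per(E_\pm).
\]
By Sard's theorem there are regular values $r_\pm^n\in(\frac23,\frac34)$ such that the smooth sets $U_\pm^n:=\{\chi_\pm^n>r_\pm^n\}$ satisfy $\limsup_n\Per(U_\pm^n)\le\Per(E_\pm)$. These sets converge to $E_\pm$ in measure. Their closures are disjoint, because $\chi_+^n+\chi_-^n\le1$. For large $n$ the closures lie in $\Omega$, because $\Gamma$ is smooth and hence $\chi_\pm^n\le\phi_n*\chi_\Omega\le\frac12+o(1)$ uniformly on $\R^N\setminus\Omega$.

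Take $U_\pm:=U_\pm^n$ with $n$ large. Then \eqref{Epm} holds with $U_\pm$ in place of $E_\pm$. Since $|U_\pm\setminus E_\pm|$ is small, there is a $\Psi$ close to $\hat\Psi$ with $\Psi=\pm1$ on $U_\pm$.

Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. For small $\rho>0$, the function $\zeta_\pm:=\vartheta\bigl(\dist(\cdot,\R^N\setminus U_\pm)/\rho\bigr)$ belongs to $C_{\rm c}^\infty(U_\pm)$. As $\rho\to0$,
\[
\zeta_\pm\to\chi_{U_\pm}\mbox{ in }H,\qquad\int_\Omega|\nabla\zeta_\pm|\,dx\to\Per(U_\pm),\qquad|\supp\nabla\zeta_\pm|\to0 .
\]
By the last property, we can choose $\bar\eta=\bar\eta_\rho\in\sP$ with $\alpha(\bar\eta)=\alpha_{\min}$ on $\supp\nabla\zeta_\pm$, such that $\bar\eta_\rho\to\hat\eta$ in $H$. Then \eqref{ratio} holds for small $\rho$.
\smallskip

\emph{Step 2: the estimates.} The functions $\psi_B$ are bounded in $V_0$, uniformly in $B_\pm$. So Lemma \ref{L:est}\,(ii) gives the first inequality in (ii). For the second we treat the sign $+$, the other being symmetric. Write $m:=\alpha_0(\bar\eta)$ and $\zeta:=\zeta_+$, and consider the weighted mean
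\[
\Theta(t):=\frac{\int_\Omega m\zeta\,\theta(t)\,dx}{\int_\Omega m\zeta\,dx}\le\Top(\theta(t)).
\]
Since $\psi_B=B_+$ on $U_+$, we have $\Theta(0)\ge B_+-C\tau^2$. The equation gives
\[
\Theta'(t)\int_\Omega m\zeta\,dx=-\int_\Omega\bigl(\alpha(\bar\eta)z+\nu^2\nabla\theta\bigr)\cdot\nabla\zeta\,dx .
\]

If $\eps=0$, we use $|z|\le1$, \eqref{ratio}, and
\[
\Bigl|\int_\Omega\nabla\theta\cdot\nabla\zeta\,dx\Bigr|=\Bigl|\int_\Omega(\theta-\psi_B)\Delta\zeta\,dx\Bigr|\le C\tau^{1/2}.
\]
They give $\Theta'\ge-(\hat\Lambda_++\sigma)-C\tau^{1/2}$, as required.

If $\eps>0$, then $|\alpha(\bar\eta)z+\nu^2\nabla\theta|\le C|\nabla\theta|$. Take $\xi\in C_{\rm c}^\infty(U_+)$ with $\xi=1$ on $\supp\zeta$, and test the equation with $\xi^2(\theta-B_+)$. By Young's inequality,
\[
\int_0^\tau\!\!\int_\Omega\xi^2|\nabla\theta|^2dx\,dt\le C|\theta(0)-\psi_B|_H^2+C\int_0^\tau|\theta-\psi_B|_H^2\,dt\le C\tau^2 .
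\]
The Cauchy--Schwarz inequality now gives $\int_0^\tau|\Theta'|\,dt\le C\tau^{3/2}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Main Theorem \ref{MT2} (II-B)]
Let $[\eta,\theta,\psi]\in\sR_\eps$, with the functions $A_\pm$. Replacing $A_\pm(t)$ by its right limit for $t<T$ preserves (R1) and (R2), so we may assume that $A_\pm$ is right-continuous. By (R2), the functions $\Lambda_\pm(t):=\Lambda_\eps(\eta(t),\pm\theta(t),A_\pm(t))$ are integrable. Fix $\sigma\in(0,1)$. In this proof, $C$ depends only on $T$, $|\Omega|$, $I$ and $A^0$. We refer to the situation in the last sentence of (II-B) as the \emph{continuous case}.
\smallskip

\emph{Step 1: a coarse partition.} We divide $[0,T)$ into finitely many intervals $J_i=[T_{i-1},T_i)$, and choose $s_i\in J_i$, so that:
\begin{itemize}
\item[(a)] on each $J_i$, the oscillation of $A_\pm$ is at most $\sigma$, and $A_\pm$ is either everywhere positive or identically zero;
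\item[(b)] $\eta(s_i)$, $\theta(s_i)$ and $A_\pm(s_i)$ satisfy the assumptions of Key-Lemma \ref{K2};
\item[(c)] $\sum_i\int_{J_i}\|\mathcal X(t)-\mathcal X(s_i)\|\,dt\le\sigma$, where $\mathcal X:=[\eta,\theta,\Lambda_+,\Lambda_-]$ and $\|\cdot\|$ is the sum norm of $H\times H\times\R\times\R$;
\item[(d)] in the continuous case, the oscillation of $\theta$ in $H$ on each $\overline{J_i}$ is at most $\sigma$.
\end{itemize}
Indeed, the nonempty sets $\{t<T\mid(k-1)\sigma<A_\pm(t)\le k\sigma\}$, $k=0,1,\dots$, are intervals of the required form, and (a) holds for every common refinement. The mean over $s\in J_i$ of $\int_{J_i}\|\mathcal X(t)-\mathcal X(s)\|dt$ is at most $2\int_{J_i}\|\mathcal X-\mathcal X_i\|dt$, where $\mathcal X_i$ is the mean of $\mathcal X$ on $J_i$. The sum of the latter integrals tends to $0$ with the mesh. So on a fine partition we obtain (c) and (d), with the $s_i$ outside any given null set, which gives (b).

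Put $L_\pm(t):=\Lambda_\pm(s_i)+2\sigma$ for $t\in J_i$, and
\[
B_\pm(t):=\Bigl[A_\pm(t)+\int_0^t(\Lambda_\pm-L_\pm)\,d\tau-\sigma\Bigr]^+ .
\]
By (c) and (R2), for $0\le s\le t\le T$,
\begin{equation}\label{B}
A_\pm(t)-2(1+T)\sigma\le B_\pm(t)\le A_\pm(t),\qquad B_\pm(t)\le\Bigl[B_\pm(s)-\int_s^tL_\pm\,d\tau\Bigr]^+ .
\end{equation}
Let $\bar\eta_i$, $\Psi_i$ and $\bar C_i$ be given by Key-Lemma \ref{K2} for the data at $s_i$. By \eqref{B} and (R1), we can also choose $\bar\psi\in C_{\rm c}^\infty(\Omega)$ with $-B_-(T)\le\bar\psi\le B_+(T)$ and $|\bar\psi-\psi|_H\le C\sigma$.
\smallskip

\emph{Step 2: restoring and waiting.} Refine the partition to $0=t_0<\dots<t_n=T$, with mesh at most $\tau_0$. We choose $\tau_0\le\sigma$ so small that
\[
\bar C_i\tau_0^{1/2}\le\sigma\ \mbox{ for all }i,\qquad C_0\bigl(\tau_0^2+\tau_0^{1/2}(1+|\bar\psi|_{V_0})\bigr)\le\sigma,
\]
where $C_0$ is the constant of Lemma \ref{L:est}\,(ii) for the time-independent schedule $\eta_1$. We construct a schedule $\tilde\eta$, and the corresponding angle $\tilde\theta$, interval by interval, starting from $[\eta_0,\theta_0]$. The induction hypothesis is
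\begin{equation}\label{ind}
\Top(\pm\tilde\theta(t_j))\ge B_\pm(t_j),
\end{equation}
which holds for $j=0$. At each $t_j$, the pair $[\tilde\eta(t_j),\tilde\theta(t_j)]$ satisfies (A4), so it can serve as the initial pair in Main Theorem \ref{MT1}.

Let $j\le n-2$, $[t_j,t_{j+1})\subset J_i$ and $\tau:=t_{j+1}-t_j$. Put
\[
\psi_j:=B_+(t_j)[\Psi_i]^+-B_-(t_j)[\Psi_i]^- .
\]
By \eqref{ind}, Main Theorem \ref{MT1} applies to this target with tolerance $\tau^2$. In a time shorter than $\tau^2$, it brings $\tilde\eta$ to $\bar\eta_i$, and $\tilde\theta$ to within $\tau^2$ of $\psi_j$. We then wait, keeping $\tilde\eta=\bar\eta_i$ until $t_{j+1}$. By (a) and \eqref{B}, $B_\pm(t_j)=0$ if $A_\pm(s_i)=0$. So Key-Lemma \ref{K2} shows that
\begin{equation}\label{wait}
|\tilde\theta(t)-\psi_j|_H\le\sigma\quad\mbox{during the waiting period,}
\end{equation}
and that $\Top(\pm\tilde\theta(t_{j+1}))\ge[B_\pm(t_j)-L_\pm(t_j)\tau]^+$. By \eqref{B}, this proves \eqref{ind} for $j+1$.

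On the last interval we do the same with $\psi_{n-1}:=\bar\psi$, and with $\eta_1$ in place of $\bar\eta_i$. This target is allowed, because $B_\pm$ is nonincreasing. Here \eqref{wait} follows from Lemma \ref{L:est}\,(ii). By Lemma \ref{L:state}\,(ii), $[\tilde\eta,\tilde\theta]$ is admissible. It satisfies $\tilde\eta(T)=\eta_1$ and $|\tilde\theta(T)-\psi|_H\le C\sigma$.
\smallskip

\emph{Step 3: the error.} For $j\le n-2$, Key-Lemma \ref{K2}\,(i), (a) and \eqref{B} give $|\psi_j-\theta(s_i)|_H\le C\sigma$. Hence, during the corresponding waiting periods,
\[
|\tilde\eta(t)-\eta(s_i)|_H+|\tilde\theta(t)-\theta(s_i)|_H\le C\sigma .
\]
The remaining times have total length at most $(T+1)\tau_0$, and all four functions are uniformly bounded. By (c), $[\tilde\eta,\tilde\theta]$ is within $C\sigma$ of $[\eta,\theta]$ in $[L^1(0,T;H)]^2$, and so within $C\sqrt\sigma$ in $[\sH]^2$.

In the continuous case, (d) gives $|\psi_j-\theta(t)|_H\le C\sigma$ on $[t_j,t_{j+1}]$, for every $j\le n-1$. Then $|\tilde\theta(t_j)-\theta(t_j)|_H\le C\sigma$ for every $j$: the difference vanishes for $j=0$, and otherwise we use \eqref{wait} on the preceding interval. During the $j$-th restoration, the second inequality in \eqref{steer} gives
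\[
|\tilde\theta(t)-\psi_j|_H\le|\tilde\theta(t_j)-\psi_j|_H+\tau_0^2\le C\sigma .
\]
With \eqref{wait}, this shows that $|\tilde\theta(t)-\theta(t)|_H\le C\sigma$ for all $t\in[0,T]$. Since $\sigma$ is arbitrary, (II-B) follows.
\end{proof}

\section{Proof of Main Theorem \ref{MT3}}

Item (III-A) follows at once from Main Theorem \ref{MT2} and \eqref{Rpos}. In the rest of this section, $\eps=0$. We recall that admissible states satisfy (R2) with $A_\pm=\Top(\pm\theta)$. Also, $\Lambda_0(\tilde\eta,w,A)\ge\lambda h(\Omega)$ whenever $A>0$.

\begin{proof}[Proof of Main Theorem \ref{MT3} (III-B)]
Let $[\eta^n,\theta^n]$ be admissible states with $\theta^n(T)\to\psi$ in $H$, and put $A_\pm^n:=\Top(\pm\theta^n)$. Then $\Top(\pm\psi)\le\liminf_nA_\pm^n(T)\le A_\pm^0$. If $\Top(\pm\psi)>0$, then $A_\pm^n>0$ on $[0,T]$ for large $n$, and (R2) gives $D_\pm\ge\lambda Th(\Omega)$. Suppose that this happens for both signs. The facets $\{\pm\theta^n(t)\ge A_\pm^n(t)\}$ are disjoint, and for a.e. $t$ both values of $\Lambda_0$ are finite. For these $t$,
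\[
\omega\Lambda_0(\eta^n,\theta^n,A_+^n)+(1-\omega)\Lambda_0(\eta^n,-\theta^n,A_-^n)\ge\lambda h_\omega(\Omega),
\]
and (R2) gives (c). Thus the conditions are necessary.

For sufficiency, (II-B) shows that the third component of every element of $\sR_0$ belongs to $\mathscr A_0(T)$. We take for $\eta$ a constant at which $\alpha_0$ attains its maximum on $I$. If $\psi=0$, we take $\theta=0$ and $A_\pm=0$. If $\psi\ne0$, it suffices to treat $(1-\rho)\psi$ for $\rho\in(0,1)$, because $\mathscr A_0(T)$ is closed. Let $D_\pm^\rho$ be the corresponding numbers. We have $D_\pm^\rho>D_\pm$ for each sign taken by $\psi$.

In case (b), say with $\psi\ge0$, choose $E\subset\Omega$ with $\lambda T\Per(E)/|E|\le D_+^\rho$. Then (R1) and (R2) hold for
\[
A_+(t):=A_+^0-\lambda t\frac{\Per(E)}{|E|},\qquad A_-:=0,\qquad\theta:=A_+\chi_E .
\]

In case (c), consider the points $[\Per(E_+)/|E_+|,\Per(E_-)/|E_-|]\in\R^2$ given by disjoint pairs of sets. Let $\mathcal C$ be the sum of their convex hull and $[0,\infty)^2$. A linear functional that is bounded below on $\mathcal C$ has nonnegative coefficients. So, by the separation theorem, (c) means that $[D_+,D_-]\in\lambda T\,\overline{\mathcal C}$. Hence $[D_+^\rho,D_-^\rho]\in\lambda T\,\mathcal C$. Thus there are finitely many disjoint pairs $E_\pm^k$, and a partition of $[0,T]$ into intervals $J_k$, such that
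\[
\lambda\sum_k|J_k|\frac{\Per(E_\pm^k)}{|E_\pm^k|}\le D_\pm^\rho .
\]
Let $A_\pm$ be continuous, with $A_\pm(0)=A_\pm^0$ and slope $-\lambda\Per(E_\pm^k)/|E_\pm^k|$ on $J_k$. Put $\theta:=A_+\chi_{E_+^k}-A_-\chi_{E_-^k}$ on $J_k$. Then $[\eta,\theta,(1-\rho)\psi]\in\sR_0$.
\end{proof}

\begin{proof}[Proof of Main Theorem \ref{MT3} (III-C)]
If an admissible state has $\Top(\pm\theta(T))>0$ for one of the signs, then (R2) gives $\lambda Th(\Omega)<A_\pm^0$, so $T<T_*$. Conversely, if $T<T_*$, then $\mathscr A_0(T)\ne\{0\}$ by (III-B).

Next, apply (II-B) to $[\eta_*,0,0]\in\sR_0$. We obtain admissible states with $[\eta^n,\theta^n]\to[\eta_*,0]$ in $[\sH]^2$ and $\eta^n(T)=\eta_1$. We claim that $\theta^n(T)=0$ for large $n$. If not, we may assume that $\Top(\theta^n(T))>0$ along a subsequence, the other sign being symmetric. By (R2), $\Top(\theta^n(t))\ge c:=\lambda Th(\Omega)/2$ for $t\le T/2$. Using (R2) once more,
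\[
\int_0^{T/2}\Lambda_0(\eta^n(t),\theta^n(t),c)\,dt\le\int_0^{T/2}\Lambda_0\bigl(\eta^n(t),\theta^n(t),\Top(\theta^n(t))\bigr)dt\le A_+^0 .
\]
Along a further subsequence, the first integrand tends to $\Lambda_0(\eta_*,0,c)=\infty$ for a.e. $t$, by lower semi-continuity. This contradicts Fatou's lemma.
\end{proof}

\section{Proof of Main Theorem \ref{MT4}}

To bound the temperature \eqref{u} pointwise, we need a gradient estimate that includes the case $\eps=0$. It follows from a barrier and Bernstein's classical method.

\begin{lem}\label{L:lip}
Let $\eta$ be a schedule on $[0,T]$, and let $\theta$ solve {\rm(E)}$_\eta$ with a Lipschitz continuous initial value in $V_0$. Then $|\nabla\theta|\in L^\infty(Q)$.
\end{lem}
\begin{proof}
We approximate $m=\alpha_0(\eta)$ and $a=\alpha(\eta)$ uniformly by smooth functions, keeping their Lipschitz constants and $|\nabla^2a|$ bounded. We approximate the initial value by functions in $C_{\rm c}^\infty(\Omega)$ with bounded gradients, and $\eps$ by positive numbers. By Lemma \ref{L:exist}, it suffices to bound the gradients of the classical solutions in (Fact\,4), uniformly along this approximation. We keep the notation $m,a,\eps,\theta$.

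The function $\varrho:=\dist(\cdot,\Gamma)$ is smooth in a strip $\{\varrho\le\varrho_0\}$. Put $w:=R_1(1-e^{-R_0\varrho})$ with $R_0:=1+\sup|\Delta\varrho|$, the supremum being taken on the strip. Write $w':=R_0R_1e^{-R_0\varrho}$ and $\varphi(r):=r/\sqrt{\eps^2+r^2}$. Since $0\le\varphi(w')\le1$ and $\varphi'\ge0$,
\begin{align*}
\Div\bigl(a\nabla f_\eps(\nabla w)+\nu^2\nabla w\bigr)&=-R_0a\varphi'(w')w'+\varphi(w')\Div(a\nabla\varrho)+\nu^2w'(\Delta\varrho-R_0)\\
&\le C-\nu^2R_0R_1e^{-R_0\varrho_0}.
\end{align*}
Choose $R_1$ so large that this is negative, that $w\ge|\theta(0)|$ in the strip, and that $w>|\theta(0)|_{L^\infty(\Omega)}$ on $\{\varrho=\varrho_0\}$. Lemma \ref{L:basic}, applied to the zero extension of $[\pm\theta-w]^+$, gives $|\theta|\le w$ in the strip. Hence $|\nabla\theta|\le R_0R_1$ on $\Sigma$.

In $Q$ the equation reads
\[
m\partial_t\theta=\mathbb M:\nabla^2\theta+\nabla a\cdot\nabla f_\eps(\nabla\theta),\qquad\mathbb M:=a\nabla^2f_\eps(\nabla\theta)+\nu^2\mathrm{Id}\ge\nu^2\mathrm{Id}.
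\]
Let $P:=|\nabla\theta|^2/2$, and consider a point where $\nabla P=0$ and $|\nabla\theta|\ge1$. There, $\nabla f_\eps(\nabla\theta)$ and $\nabla^2f_\eps(\nabla\theta)$ are bounded independently of $\eps$, so $|\partial_t\theta|\le C(1+|\nabla^2\theta|)$. Differentiate the equation in $x$, and take the scalar product with $\nabla\theta$. The terms in which the derivative falls on the argument of $f_\eps$ are multiples of $\nabla P$, and they vanish. We obtain
\[
m\partial_tP-\mathbb M:\nabla^2P\le-\nu^2|\nabla^2\theta|^2+C|\nabla\theta|\bigl(1+|\nabla^2\theta|\bigr)\le C_2P .
\]
Take $R_2>C_2/\inf m$. At a maximum point of $e^{-R_2t}P$ in $(0,T]\times\Omega$, we have $\nabla P=0$, $\nabla^2P\le0$ and $\partial_tP\ge R_2P$. So $|\nabla\theta|<1$ at such a point. Together with the bounds on $\Sigma$ and at $t=0$, this bounds $P$ on $\overline Q$.
\end{proof}

\begin{proof}[Proof of Main Theorem \ref{MT4} (IV-A)]
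The equation (E)$_\eta$ and the set $\sR_\eps$ do not depend on $\ell$. By (II-B), there is a schedule $\tilde\eta$ starting at $\eta_0$ whose triple is within $\sigma/2$ of the given element. For $\rho\in(0,1)$, put $\eta:=(1-\rho)\tilde\eta+\rho\eta_0$. This is a schedule starting at $\eta_0$, with values in a compact subset of the interior of $I$. Let $\theta$ be the corresponding angle. By Lemma \ref{L:exist}, we can fix $\rho$ so small that $[\eta,\theta,\theta(T)]$ is within $\sigma$ of the given element.

For every $\ell>0$, this same pair is an admissible state, with the temperature \eqref{u}. By Lemma \ref{L:lip},
\[
|u-g(\eta)|_{L^\infty(Q)}\le C(\ell+\ell^2),
\]
where $C$ does not depend on $\ell$. Since $g$ is strictly increasing on $I$, $g(\eta)$ takes values in a compact subset of the interior of $g(I)$. Hence $u\in K$ for all small $\ell$.
\end{proof}

\begin{proof}[Proof of Main Theorem \ref{MT4} (IV-B)]
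Both infima are at least $j_\eps$, by (II-A). Let $\sigma>0$. Since $J$ is continuous, (II-B) provides an admissible state with $J\le j_\eps+\sigma$. Its temperature belongs to $\sH$, so its control cost tends to $0$ with $\varsigma$. Under the assumptions of (IV-A), that item provides a state with $J\le j_\eps+\sigma$ and $u\in K$, for every small $\ell$. Letting $\sigma\downarrow0$ proves both assertions.
\end{proof}

\end{document}
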